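# Worst-Case Baselines of Information Theoretic Measures for Clusterings Comparison: Rates, Constants and Least Favourable Cluster Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two unrelated clusterings share some information by chance. We ask how large this baseline can be when only the number of items $N$ and the numbers of clusters are known, and which cluster sizes make it largest. For fixed numbers of clusters we find the exact asymptotics for the mutual information and all five of its standard normalizations. With equal cluster sizes, every baseline has order $1/N$. In the worst case the normalizations separate: the order is $1/(\sqrt N\log N)$ for the joint, max and sum variants, $1/\sqrt{N\log N}$ for the square root variant, and $1/\log N$ for the min variant. We also let the numbers of clusters grow, and find two transitions. Equal sizes are least favourable for the mutual information precisely up to about $1.338$ items per cell of the contingency table. For the normalized information distance, the threshold is about $0.199$. Our results include bounds valid for every $N$, with best possible leading constants, that certify when adjustment for chance can be omitted.

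**Keywords:** clustering comparison, expected mutual information, adjustment for chance, normalized information distance

## 1. Introduction

The mutual information (MI) and its normalized versions (NMI) are standard tools for comparing clusterings. Vinh, Epps and Bailey (2010) organized these measures and recommended the normalized information distance (NID), a metric with values in $[0,1]$. They also showed that adjusting it for chance destroys the triangle inequality. It therefore matters when the adjustment can be left out.

For clusterings of $N$ items into $R$ and $C$ clusters, their Theorem 7 gives

$$\mathbf E\{I(\mathbf U,\mathbf V)\}\le\log\Big(1+\frac{(R-1)(C-1)}{N-1}\Big),\tag{1}$$

whatever the cluster sizes. From this they conclude that adjusted and unadjusted measures agree in large samples. However, a normalized measure divides the MI by an entropy, and with skewed cluster sizes the entropy is small too. Thus (1) does not say how fast the baseline of the NID vanishes in the worst case. Skewed sizes are an important case, being the setting for which Romano et al. (2016) recommend the adjusted mutual information.

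This paper asks: *given $N$, $R$ and $C$, how large can the baseline of each measure be?* We make three contributions.

1. We find the sharp asymptotic form of (1), both for fixed and for large numbers of clusters, together with the least favourable cluster sizes.

2. We determine the worst-case baseline of all five NMI variants. They fall into three classes with different rates, none of which is the classical $1/N$. For the NID, one formula covers every $R=C$ from $2$ to $N$.

3. We obtain bounds, valid for every $N$ and all cluster sizes, on the change that adjustment for chance can make.

All proofs are collected in the Appendix.

## 2. A Brief Review of the Measures and Their Baselines

Let $\mathbf U$ and $\mathbf V$ be clusterings of $N$ items, with positive cluster sizes $a_1,\dots,a_R$ and $b_1,\dots,b_C$. Throughout,

$$2\le R\le C\le N,\qquad r=R-1,\qquad c=C-1,$$

and logarithms are natural. A clustering is *balanced* if its cluster sizes differ by at most one. With $n_{ij}$ denoting the entries of the contingency table,

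$$H(\mathbf U)=\sum_i\frac{a_i}N\log\frac N{a_i},\qquad I(\mathbf U,\mathbf V)=\sum_{i,j}\frac{n_{ij}}N\log\frac{Nn_{ij}}{a_ib_j}.$$

The variants $\mathrm{NMI}_{max}$, $\mathrm{NMI}_{sum}$, $\mathrm{NMI}_{sqrt}$ and $\mathrm{NMI}_{min}$ divide $I$ by the maximum, arithmetic mean, geometric mean and minimum of $H(\mathbf U)$ and $H(\mathbf V)$. The variant $\mathrm{NMI}_{joint}$ divides it by $H(\mathbf U)+H(\mathbf V)-I$. The NID is $1-\mathrm{NMI}_{max}$.

In the *permutation model*, the cluster sizes are fixed and the items of one clustering are permuted uniformly at random. The *baseline* of a measure is its expectation in this model. For the four variants whose denominator depends only on the sizes, the adjusted measure is

$$\mathrm{AMI}=\frac{\mathrm{NMI}-\mathbf E\{\mathrm{NMI}\}}{1-\mathbf E\{\mathrm{NMI}\}}.$$

We study the *worst-case baselines*

$$B_I=\max\mathbf E\{I\},\qquad B_{x}=\max\mathbf E\{\mathrm{NMI}_{x}\},$$

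where $x$ is one of the five variants, and the maxima are over all cluster sizes with the given $N,R,C$. We write $A\sim A'$ if $A/A'\to1$ along every sequence of triples $(N,R,C)$ satisfying the stated conditions.

Our constants come from a function familiar in the theory of sparse tables,

$$g(\lambda)=\mathbf E\{Y\log(Y/\lambda)\},\qquad Y\text{ Poisson with mean }\lambda.$$

**Lemma 1** *There are numbers $0<\lambda_2<\lambda_1<2$ with the following properties.*

*(a) The function $g$ is concave and strictly increasing on $(0,\lambda_1]$, and strictly decreasing afterwards.*

*(b) The function $h(s)=g(s^2)/s$ is concave and strictly increasing on $(0,\sqrt{\lambda_2}]$, and strictly decreasing afterwards.*

*(c) The maxima $\gamma_1=\max g$ and $\gamma_2=\max h$ satisfy $1/2<\gamma_1\le\gamma_2$.*

Numerically,

$$\lambda_1\approx1.338,\qquad\gamma_1\approx0.580,\qquad\lambda_2\approx0.199,\qquad\gamma_2\approx0.779.$$

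We need two further constants when there are few clusters. For a probability vector $\mathbf p$ on $R$ symbols, let $\hat{\mathbf p}_n$ be the empirical distribution of $n$ independent draws. Put

$$f_{\mathbf p}(n)=n\big(H(\mathbf p)-\mathbf E\{H(\hat{\mathbf p}_n)\}\big),\qquad 
\kappa_R=\sup_{n,\mathbf p}f_{\mathbf p}(n),\qquad 
\eta_R=\sup_{n,\ H(\mathbf p)>0}\frac{f_{\mathbf p}(n)}{\sqrt{nH(\mathbf p)}}.$$

Thus $\kappa_R$ is the least constant for which the plug-in entropy estimator always has bias at most $\kappa_R/n$ in magnitude. The Appendix shows that

$$(R-1)\gamma_1\le\kappa_R\le(R-\tfrac12)\gamma_1,\qquad \log R\le\eta_R^2\le\kappa_R.\tag{2}$$

## 3. The Worst-Case Baseline of the Mutual Information

For fixed positive cluster proportions, the classical chi-squared approximation gives $\mathbf E\{I\}\sim rc/(2N)$. The bound (1) is asymptotically twice this value. Neither is the worst case.

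**Theorem 1** *(i) For all $N,R,C$,*

$$B_I\le\frac{RC}N\,g\Big(\min\Big\{\frac N{RC},\lambda_1\Big\}\Big),$$

*and the ratio of the two sides tends to $1$ whenever $R\to\infty$. If also $N/(RC)\to\xi<\infty$, then balanced clusterings asymptotically attain $B_I$ if and only if $\xi\le\lambda_1$.*

*(ii) For fixed $R$ and $C$, as $N\to\infty$,*

$$B_I\sim\frac{\max\{c\,\kappa_R,\ r\,\kappa_C\}}N.$$

The transition in (i) has a simple cause. A cell produces the most chance information when it holds $\lambda_1$ items on average. If more items are available, the least favourable clusterings place the surplus in one cluster and keep almost all cells at that level. With many clusters and $N\gg RC$, the best constant in front of $rc/N$ is therefore $\gamma_1\approx0.580$.

## 4. The Worst-Case Baseline of the Normalized Measures

We begin with two examples, both with $N=10^6$ and $R=C=10$. For balanced clusterings, (1) puts every NMI baseline below $3.6\times10^{-5}$.

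*1) Example 1 - Rare classes in both clusterings:* give each clustering nine clusters of size $450$ and one large cluster. Then $81$ cells have mean count $\mu=0.2025$, and each contributes at least $\mu\log(1/\mu)$ to $N\mathbf E\{I\}$. The baseline of $\mathrm{NMI}_{max}$ exceeds $7.4\times10^{-4}$, which is twenty times the bound for balanced clusterings.

*2) Example 2 - A few outliers:* let $\mathbf U$ consist of nine singletons and one large cluster, and let $\mathbf V$ be balanced. The baseline of $\mathrm{NMI}_{min}$ now exceeds $0.15$, although there are $10^5$ items per cluster on average.

Both examples have the least favourable form. Table 1 summarizes the results for fixed numbers of clusters.

| Measure | Worst-case baseline | Approached by |
|---|---|---|
| MI | $\max\{c\kappa_R,r\kappa_C\}/N$ | fixed proportions against clusters of bounded size\* |
| $\mathrm{NMI}_{joint}$ | $\gamma_2\sqrt{rc}/(\sqrt N\log N)$ | clusters of order $\sqrt N$ on both sides\* |
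| $\mathrm{NMI}_{max}$, $\mathrm{NMI}_{sum}$ | $2\gamma_2\sqrt{rc}/(\sqrt N\log N)$ | clusters of order $\sqrt N$ on both sides\* |
| $\mathrm{NMI}_{sqrt}$ | $\max\{\sqrt c\,\eta_R,\sqrt r\,\eta_C\}/\sqrt{N\log N}$ | fixed proportions against clusters of bounded size\* |
| $\mathrm{NMI}_{min}$ | $\log C/\log N$ | a balanced clustering against singletons\* |

\*One further cluster holds the remaining items.

Table 1: Asymptotics for fixed $R\le C$ as $N\to\infty$.

### 4.1 The NID and Its Neighbours

**Theorem 2** *(i) For all $N,R,C$,*

$$B_{max}\le B_{sum}\le C\max\Big\{\frac{2\gamma_2}{\sqrt N\log N},\ \frac{e^2-1}N\Big\}.$$

*(ii) Let $N\to\infty$ with $C/R=N^{o(1)}$. Put $K=\sqrt{rc}$ and $\lambda=\min\{N/K^2,\lambda_2\}$. Then*

$$B_{max}\sim B_{sum}\sim\frac{2K\,g(\lambda)}{\sqrt{\lambda N}\,\log(N/\lambda)}.\tag{3}$$

*If also $N/K^2\to\xi<\infty$, then balanced clusterings asymptotically attain this value if and only if $\xi\le\lambda_2$.*

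*(iii) For fixed $R$ and $C$, as $N\to\infty$, $B_{joint}\sim B_{max}/2$.*

When $N/K^2\ge\lambda_2$, formula (3) is asymptotic to $2\gamma_2K/(\sqrt N\log N)$. Hence the constant $2\gamma_2<1.56$ in (i) cannot be lowered. The first term in (i) is the larger one for all $N\ge750$. In the range $N\ge\lambda_2K^2$, the worst-case baseline grows linearly with the number of clusters, whereas the chi-squared approximation suggests nearly quadratic growth.

### 4.2 The Square Root and Min Normalizations

**Theorem 3** *(i) For fixed $R$ and $C$, as $N\to\infty$,*

$$B_{sqrt}\sim\frac{\max\{\sqrt c\,\eta_R,\ \sqrt r\,\eta_C\}}{\sqrt{N\log N}}.$$

*(ii) If $R\to\infty$ and $RC/N\to0$, then*

$$B_{sqrt}\sim\gamma_2\sqrt{\frac{RC}{N\,\log R\,\log(N/R)}}.$$

**Theorem 4** *For all $N,R,C$,*

$$\frac{\log C-C/N}{1+\log N}\le B_{min}\le\frac{\log C}{\log N}.$$

*In particular, $B_{min}\sim\log C/\log N$ whenever $N\to\infty$.*

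The same three rates exhaust all power mean normalizations. For $t\ne0$, let $B_{(t)}$ be the worst-case baseline of $I/M_t$, where $M_t=\big(\tfrac12H(\mathbf U)^t+\tfrac12H(\mathbf V)^t\big)^{1/t}$.

**Corollary 1** *For fixed $R$, $C$ and $t$, as $N\to\infty$,*

$$B_{(t)}\sim\frac{2\gamma_2\sqrt{rc}}{\sqrt N\log N}\quad\text{if }t>0,\qquad\quad B_{(t)}\sim\frac{2^{1/t}\log C}{\log N}\quad\text{if }t<0.$$

The geometric mean used by Strehl and Ghosh (2002) corresponds to $t=0$, exactly the boundary between polynomial and logarithmic decay.

### 4.3 When Adjustment Can Be Omitted

**Corollary 2** *Let $x\in\{max,sum,sqrt,min\}$, and suppose $B_x<1$. The largest value of $|\mathrm{NMI}_x-\mathrm{AMI}_x|$ over all pairs of clusterings with the given $N,R,C$ lies between $B_x$ and $B_x/(1-B_x)$.*

Whenever $B_x\to0$, our theorems therefore give the exact rate of uniform convergence of the adjusted measure to the unadjusted one.

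As an illustration, take ten clusters and require a baseline of at most $0.01$ for all cluster sizes. By Theorem 2, $N=24{,}000$ suffices for $\mathrm{NMI}_{max}$, and hence for the NID. By Theorem 4, no $N$ below $10^{99}$ suffices for $\mathrm{NMI}_{min}$.

The number of items per cluster does not by itself decide whether to adjust. If $R=C=N^{\theta+o(1)}$ with $0<\theta\le1$, the same theorems give

$$B_{max}\to\max\{0,\,2-1/\theta\},\qquad B_{min}\to\theta.$$

## 5. Related Work

The closest result is Theorem 7 of Vinh et al. (2010), which builds on the exact expectation of Vinh et al. (2009). We use its cellwise inequality as Lemma 2(a). Romano et al. (2016) compute expectations, variances and large-sample limits for generalized entropies. Gates and Ahn (2017) study other models of randomness, and Klede et al. (2023) approximate the expectation by sampling. Zhang (2015) analyses the finite-size bias of the NMI, McCarthy et al. (2019) discuss normalization by generalized means, and Gösgens et al. (2021) classify indices by whether their baseline is constant. These works evaluate or correct the baseline for given sizes or a given model. To our knowledge, its maximum over the sizes has not been determined before. Chacón and Rastrojo (2023) solve an extremal problem of a similar kind, the minimum of the adjusted Rand index for given numbers of clusters.

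The function $g$, and the fact that it rises above its limit $1/2$, are known. They underlie the behaviour of the likelihood ratio statistic in sparse tables (Koehler and Larntz, 1980) and of the plug-in entropy estimator near the boundary of the simplex (Paninski, 2003; Braess and Sauer, 2004). The first-order bias of that estimator is due to Miller (1955), and Paninski (2003) gives the analogue of (1) for it. Our comparison between sampling with and without replacement is due to Hoeffding (1963).

## 6. Conclusion

The five normalizations of the mutual information have baselines of the same order on balanced data, but their worst cases differ widely. The NID belongs to the best class, and it has an explicit, asymptotically sharp guarantee that does not depend on the cluster sizes. For the min normalization, no realistic sample size gives such a guarantee.

Our asymptotics are complete for fixed numbers of clusters, although $\kappa_R$ and $\eta_R$ are given as suprema and not in closed form. Some growth regimes remain to be treated, notably that of the NID when $C/R$ is a positive power of $N$.

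## Appendix A. Proofs

Put $\phi(x)=x\log x$ and $\psi(x)=x\log(N/x)$. For a cell with marginals $1\le a,b\le N-1$, let $X$ be its hypergeometric count, and write

$$p=\frac aN,\quad q=\frac bN,\quad\mu=\frac{ab}N,\quad v=\frac{\operatorname{Var}X}\mu=\frac{(N-a)(N-b)}{N(N-1)},\quad G=\mathbf E\phi(X)-\phi(\mu).$$

Then

$$N\,\mathbf E\{I\}=\sum_{\text{cells}}G,\qquad NH(\mathbf U)=\sum_i\psi(a_i).$$

We have $v\le\min\{1-p,\ 1-q,\ 2(1-p)(1-q)\}$. The values of $v$ in a row of size $a$ sum to $c(N-a)/(N-1)$. The function $\psi$ increases on $(0,N/e]$, and $\psi(N-x)\le x$.

For $Z$ binomial with parameters $(n,p)$, let $g_n(p)=\mathbf E\phi(Z)-\phi(np)$, so that $f_{\mathbf p}(n)=\sum_ig_n(p_i)$. For $Y$ Poisson with mean $\lambda$, let $m(\lambda)=\mathbf E\log(1+Y)$. Then $g(\lambda)=\lambda(m(\lambda)-\log\lambda)>0$, and $0\le m(\lambda)\le\log(1+\lambda)$ gives

$$\lambda\log(1/\lambda)\le g(\lambda)\le\lambda\log(1+1/\lambda)\le1.\tag{4}$$

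In proving limits, we pass to subsequences whenever convenient.

**Proof (Lemma 1)** We use the Poisson identities

$$\frac d{d\lambda}\mathbf EF(Y)=\mathbf E\{F(Y+1)-F(Y)\},\qquad\lambda\mathbf EF(Y)=\mathbf E\{YF(Y-1)\}.$$

If $u(0)<0$ and $u(y)>0$ for all $y\ge1$, then $e^\lambda\mathbf Eu(Y)$ increases strictly from $u(0)$ to infinity. Hence $\mathbf Eu(Y)$ changes sign exactly once, from negative to positive.

(a) We have $\lambda g''(\lambda)=\mathbf Eu(Y)$, where $u(0)=-1$ and, for $y\ge1$,

$$u(y)=y\big(\phi(y+1)-2\phi(y)+\phi(y-1)\big)-1=y\int_{-1}^1\frac{1-|s|}{y+s}\,ds-1>0,$$

by Jensen's inequality. So $g$ is first strictly concave and then strictly convex. Being bounded, it has negative derivative on the convex part. Since $g(0+)=0$ and $g>0$, the derivative has a unique zero $\lambda_1$, which lies in the concave part.

(b) We have $h'(s)=\zeta(s^2)$, where

$$\zeta=2g'-g/\lambda=m+2\lambda m'-\log\lambda-2.$$

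Moreover, $\lambda\zeta'=3\lambda m'+2\lambda^2m''-1=\mathbf Eu(Y)$, where now $u(0)=-1$, $u(1)=3\log2-1$ and, for $y\ge2$,

$$u(y)=3y\log\Big(1+\frac1y\Big)+2y(y-1)\log\Big(1-\frac1{y^2}\Big)-1\ge\frac{6y}{2y+1}-\frac{2y}{y+1}-1=\frac{y-1}{(y+1)(2y+1)}>0.$$

So $\zeta$ first decreases and then increases. Also $\zeta(0+)=\infty$, and $\zeta<0$ on $[\lambda_1,\infty)$ by (a). Hence $\zeta$ has a unique zero $\lambda_2<\lambda_1$, which lies in the decreasing part.

(c) Summing the series gives $g(\frac12)=0.503\ldots$, $g(1)=0.573\ldots$ and $g(2)=0.569\ldots$. Thus $\gamma_1>1/2$ and $\lambda_1<2$. If $\lambda_1\le1$, then $\gamma_1\le\gamma_2\sqrt{\lambda_1}\le\gamma_2$. Otherwise, concavity gives $\gamma_1\le g(1)+2(g(1)-g(\frac12))<0.72$, while (4) at $\lambda=e^{-2}$ gives $\gamma_2\ge2/e>0.73$. ■

**Lemma 2** *The following hold for a single cell.*

*(a) $0\le G\le\mu\log(1+v/\mu)\le\min\{v,\sqrt{\mu v}\}$.*

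*(b) $G\le g_b(p)\le\min\{g(\mu),\ (1-p/2)\gamma_1\}$, and $\mathbf E(X-\mu)^4\le3\mu^2+\mu$.*

*(c) If $\mu\to\infty$, then $G\le v/2+o(1)$.*

*(d) If $p,q\to0$ and $\mu$ stays bounded, then $G\sim g(\mu)$.*

**Proof** (a) Convexity of $\phi$ gives $G\ge0$. Jensen's inequality under the size-biased law of $X$ gives $G\le\mu\log(\mathbf EX^2/\mu^2)$, as in Vinh et al. (2010). Finally, $\log(1+x)\le\min\{x,\sqrt x\}$.

(b) Hoeffding (1963, Theorem 4) states that a continuous convex function of a sample sum has no larger expectation under sampling without replacement than with replacement. So $\mathbf EF(X)\le\mathbf EF(Z)$ for such $F$, where $Z$ is binomial $(b,p)$.

For convex $F$ and integers $y\ge0$, we have $F(y)\ge F(0)+y(F(1)-F(0))$. Hence replacing the Bernoulli summands of $Z$, one at a time, by Poisson variables of mean $p$ cannot decrease $\mathbf EF(Z)$. Taking $F=\phi$ and $F(x)=(x-\mu)^4$ proves every claim except the one involving $\gamma_1$.

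For that claim, let $Y_1,\dots,Y_b$ be independent Poisson variables of mean $\tau=\log\frac1{1-p}$, and put $t=p/\tau\le1-p/2$. The sum of the indicators $\mathbf 1\{Y_k>0\}$ has the law of $Z$. It also equals the conditional expectation of $t\sum_kY_k$ given these indicators. Jensen's inequality yields $g_b(p)\le t\,g(b\tau)\le t\gamma_1$.

(c) We have $G=\mathbf ET$, where

$$T=X\log\frac X\mu-X+\mu=\frac{(X-\mu)^2}\mu\,\omega\Big(\frac X\mu\Big),\qquad\omega(x)=\int_0^1\frac{1-s}{1-s+sx}\,ds.\tag{5}$$

The function $\omega$ is continuous and decreasing, with $\omega(0)=1$ and $\omega(1)=1/2$. Splitting at $X=(1-\varepsilon)\mu$ gives

$$G\le\omega(1-\varepsilon)\,v+\frac{\mathbf E(X-\mu)^4}{\varepsilon^2\mu^3}.$$

Apply (b), and then let $\varepsilon\to0$.

(d) By (b), only a lower bound is needed. Note that $\phi\ge0$ on the nonnegative integers. If $\mu\to0$, then $G\ge\mu\log(1/\mu)\sim g(\mu)$ by (4). If $\mu\to\mu_0>0$, the $k$th factorial moment of $X$ tends to $\mu_0^k$ for each $k$. So $X$ converges in law to a Poisson variable, and Fatou's lemma applies. ■

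**Proof (Inequalities (2))** The bound $g_n(p)\le(1-p/2)\gamma_1$ just proved holds for every $p\in[0,1]$. Summing it gives $\kappa_R\le(R-\frac12)\gamma_1$. For the lower bound, give $r$ symbols probability $\lambda_1/n$ each, let $n\to\infty$, and use the Poisson limit and Fatou's lemma.

Taking $n=1$ and $\mathbf p$ uniform gives $\eta_R^2\ge\log R$. Finally, $f_{\mathbf p}(n)\le\min\{nH(\mathbf p),\kappa_R\}$ gives $\eta_R^2\le\kappa_R$. ■

**Proof (Theorem 1)** (i) By Lemma 1(a), $\mu\mapsto g(\min\{\mu,\lambda_1\})$ is a concave majorant of $g$. The cell means sum to $N$, so Lemma 2(b) and Jensen's inequality give the upper bound.

Let $R\to\infty$, and first suppose $N/(RC)\to\xi<\infty$. We claim that balanced clusterings satisfy

$$\mathbf E\{I\}\sim\frac{RC}N\,g\Big(\frac N{RC}\Big).\tag{6}$$

If $\xi>0$, all cluster sizes tend to infinity and all cell means tend to $\xi$, so Lemma 2(d) applies. If $\xi=0$, use (4), the upper bound, and the fact that balanced clusterings satisfy

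$$I\ge H(\mathbf U)+H(\mathbf V)-\log N\ge\log\frac{RC}{4N}.\tag{7}$$

This proves (6), and with it sharpness for $\xi\le\lambda_1$.

If $N/(RC)\ge\lambda_1$, take $r$ clusters of size $a=\lfloor\sqrt{\lambda_1NC/R}\rfloor\le N/R$ and $c$ clusters of size $b=\lfloor\sqrt{\lambda_1NR/C}\rfloor\le N/C$. In each clustering, one more cluster holds the remaining items. Then $a\ge b\ge\lfloor\lambda_1R\rfloor\to\infty$ and $ab/N\to\lambda_1$. By Lemma 2(a) and (d), $N\mathbf E\{I\}\ge(1-o(1))rc\gamma_1$, which proves sharpness. For $\xi>\lambda_1$, the value (6) is asymptotically smaller, since $g(\xi)<\gamma_1$.

(ii) Fix $\mathbf p$ and $n$. Let the proportions of $\mathbf U$ tend to $\mathbf p$, and let $\mathbf V$ have $c$ clusters of size $n$. The counts in these columns converge in law to binomials, so

$$N\mathbf E\{I\}\ge c\,f_{\mathbf p}(n)-o(1).\tag{8}$$

This construction and its transpose give the lower bound.

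For the upper bound, assume that every cluster proportion converges, and that every size is constant or tends to infinity. Call a cluster *small* if its size is constant, *large* if its proportion has a positive limit, and *medium* otherwise.

- *Case 1: there is no small row.* Suppose there are $C_1\ge1$ large columns. All their cells have $\mu\to\infty$. By Lemma 2(c) and (2), they contribute at most $r(C_1-1)/2+o(1)\le(C_1-1)\kappa_R+o(1)$ to $N\mathbf E\{I\}$. Every other column contributes at most $\kappa_R$, by Lemma 2(b). The total is at most $c\kappa_R+o(1)$.

- *Case 2: there is no small column.* By the same argument, the total is at most $r\kappa_C+o(1)$.

- *Case 3: there are $R_0\ge1$ small rows and $C_0\ge1$ small columns.* We bound the sum of $G-\gamma_1v$ over all cells, up to $o(1)$.

  A cell of two medium clusters contributes at most $0$, since $v\to1$. So does a cell of a large cluster and a medium or large one, by Lemma 2(c). A cell of a small cluster and a small or medium one contributes $-\gamma_1$, since $\mu\to0$ and $v\to1$. By Lemma 2(b), the cells in which one small column meets the large rows contribute together at most
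  $$\gamma_1\sum_{i\text{ large}}\big((1-p_i/2)-(1-p_i)\big)\le\gamma_1/2,$$
  and likewise for one small row. Since the sum of $v$ over all cells tends to $rc$,
  $$N\mathbf E\{I\}\le\gamma_1\Big(rc+\frac{R_0+C_0}2-R_0C_0\Big)+o(1)\le\gamma_1rc+o(1)\le c\kappa_R+o(1).\qquad■$$

**Proof (Theorem 2)** Write $\bar H=(H(\mathbf U)+H(\mathbf V))/2$. Clearly $B_{max}\le B_{sum}$.

(i) Let $\vartheta$ be the maximum in the statement. It suffices to show $G\le\vartheta(\psi(a)+\psi(b))/2$, since summing over the cells then gives $\mathbf E\{I\}\le\vartheta C\bar H$.

Suppose $a>N/e^2$. Since $p\log(1/p)/(1-p)$ is increasing,

$$G\le1-p\le\frac{e^2-1}{2N}\,\psi(a).$$

The case $b>N/e^2$ is symmetric. Otherwise, convexity of $x\mapsto\psi(e^x)$ for $e^x\le N/e^2$ gives

$$\tfrac12\big(\psi(a)+\psi(b)\big)\ge\psi(\sqrt{N\mu})\ge\tfrac12\min\{\sqrt\mu,1\}\sqrt N\log N.$$

On the other hand, $G\le g(\mu)\le\gamma_2\min\{\sqrt\mu,1\}$ by Lemmas 1(c) and 2(b). This proves (i).

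(ii) Denote the right side of (3) by $\Theta$. Put

$$w=\sqrt{c/r},\qquad L=w\log^2N=N^{o(1)},\qquad\ell(x)=\tfrac12\log(N/x).$$

If $K>N/L$, then $R,C=N^{1-o(1)}$, and $\Theta\to1$ by (4). By (7), $B_{max}$ and $B_{sum}$ also tend to $1$. We may thus assume $K\le N/L$.

*Lower bound.* Take $r$ clusters of size $a=\lceil w\sqrt{\lambda N}\rceil-1$ and $c$ clusters of size $b=\lceil\sqrt{\lambda N}/w\rceil-1$. Since $\sqrt{\lambda N}\ge L$ for large $N$, both sizes tend to infinity. The totals $ra$ and $cb$ are smaller than, and asymptotic to, $K\sqrt{\lambda N}\le N$. So each clustering can be completed by one nonempty cluster. Now $p,q\to0$ and $\mu\sim\lambda$, and Lemma 2(d) gives

$$N\mathbf E\{I\}\ge(1-o(1))K^2g(\lambda),\qquad NH(\mathbf U)\sim NH(\mathbf V)\sim K\sqrt{\lambda N}\,\ell(\lambda).$$

Hence $B_{max}\ge(1-o(1))\Theta$.

*Upper bound.* First remove one largest row and one largest column. For the largest row, $1-p\le\log(1/p)\le H(\mathbf U)$, and similarly for the column. Using $G\le v$, we obtain

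$$\sum_{\text{removed cells}}G\le2cH(\mathbf U)+2rH(\mathbf V)\le4c\bar H.\tag{9}$$

These cells add at most $4wK/N$ to $\mathbf E\{\mathrm{NMI}_{sum}\}$. This is $o(\Theta)$, because $\Theta$ is at least a constant times $\min\{K/\sqrt N,1\}/\log N$, while $w=N^{o(1)}$ and $wK/N\le1/\log^2N$.

The remaining $rc$ cells have $a,b\le N/2$. For each of them put

$$\nu=\min\{\mu,\lambda_1\},\qquad P=\frac{\psi(a)/w+w\,\psi(b)}{2\sqrt N},\qquad Q=\mu\,\ell(\mu).$$

Since $c/w=rw=K$, and since $\mu\ell(\mu)$ sums to $N\bar H$ over the whole table,

$$\sum P\le\frac K{\sqrt N}\,N\bar H,\qquad\sum Q\le N\bar H.\tag{10}$$

We claim that, uniformly over these cells,

$$P\ge(1-o(1))\sqrt\nu\,\ell(\nu),\qquad Q\ge\nu\,\ell(\nu).\tag{11}$$

The second inequality holds because $\nu\le\mu\le N/4$. For the first, suppose $\max\{a,b\}\ge L\sqrt{N\nu}$. Then $P\ge\frac12(\log2)\sqrt\nu\log^2N$, which suffices since $\ell(\nu)\le\log N$. Otherwise, both $\log(N/a)$ and $\log(N/b)$ are at least $\ell(\nu)-\log L=(1-o(1))\ell(\nu)$, and we use $P\ge\sqrt{\psi(a)\psi(b)/N}$.

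Next let $\alpha+\beta s$ be the tangent line to $h$ at $s=\sqrt\lambda$. By Lemma 1(b) and $h(0+)=0$, we have $\alpha,\beta\ge0$, and the line lies above $h$ on all of $(0,\infty)$. Thus

$$g(x)\le\alpha\sqrt x+\beta x\quad\text{for all }x>0,\text{ with equality at }x=\lambda.\tag{12}$$

Here $\beta=\zeta(\lambda)$ vanishes if $\lambda=\lambda_2$, and $\beta\sim\log(1/\lambda)$ as $\lambda\to0$. We claim that, uniformly for $0<\nu\le\lambda_1$,

$$g(\nu)\,\ell(\lambda)\le(1+o(1))(\alpha\sqrt\nu+\beta\nu)\,\ell(\nu).\tag{13}$$

If $\nu\le\lambda\log N$, then $\ell(\nu)\ge(1-o(1))\ell(\lambda)$, and (12) applies. Otherwise $\lambda<\nu$ and $\lambda<2/\log N$. By (4), $g(\nu)\le\nu\log(3/\nu)$. Since $\log(3/x)/\ell(x)$ is decreasing on $(0,2]$ for $N>3$,

$$\frac{g(\nu)}{\nu\,\ell(\nu)}\le\frac{\log(3/\lambda)}{\ell(\lambda)}=(1+o(1))\frac\beta{\ell(\lambda)}.$$

This proves (13).

Combining (11) and (13) gives

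$$G\le g(\mu)\le g(\nu)\le(1+o(1))\frac{\alpha P+\beta Q}{\ell(\lambda)}.$$

Summing with (10), we obtain

$$B_{sum}\le(1+o(1))\frac{\alpha K/\sqrt N+\beta}{\ell(\lambda)}+o(\Theta).$$

Either $\beta=0$ or $K\sqrt\lambda=\sqrt N$. In both cases, the equality in (12) shows that the fraction equals $\Theta$. This proves (3).

Finally, suppose $N/K^2\to\xi<\infty$. Then $R\to\infty$, and balanced clusterings have entropies asymptotic to $\log K$. By (6), the ratio of their baseline to $\Theta$ is asymptotic to $h(\sqrt N/K)/h(\sqrt\lambda)$. This tends to $1$ exactly when $\xi\le\lambda_2$.

(iii) With $S=\mathrm{NMI}_{sum}$, we have

$$\frac S2\le\mathrm{NMI}_{joint}=\frac S{2-S}\le\frac{S+S^2}2.$$

It therefore suffices to show that $\mathbf ES^2=O(N^{-2/3}\log^2N)$, uniformly in the cluster sizes.

Suppose $N\bar H\ge N^{1/3}$. The quantity $NI$ is the sum of the $RC$ terms $T$ in (5). If $\mu\ge1$, then $\mathbf ET^2\le4$ by Lemma 2(b). If $\mu<1$, then $0\le T\le2X\log N+1$ and $\mathbf EX^2\le2$. So $\mathbf E(NI)^2=O(\log^2N)$, which gives the claim.

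Suppose instead that $N\bar H<N^{1/3}$. In each clustering, every cluster other than the largest has size $O(N^{1/3})$, because $\psi(a)\ge a\log2$ for $a\le N/2$. For a cell of two such clusters,

$$G\le\mu\log(1+N)=O(N^{-2/3}\log N)\,\psi(a).$$

Together with (9), this gives $\mathbf ES^2\le\mathbf ES=O(N^{-2/3}\log N)$. ■

**Proof (Theorem 3)** For a cell, put $\ell_p=\log(1/p)$ and $\ell_q=\log(1/q)$, so that $\ell_p+\ell_q=\log(N/\mu)$. Define $\rho\ge0$ by

$$\rho^2=\frac{G^2N\log N}{\psi(a)\psi(b)}=\frac{G^2\log N}{\mu\,\ell_p\ell_q}.$$

By the Cauchy–Schwarz inequality, any $k$ cells with $\rho\le\rho_0$ contribute at most

$$\rho_0\sqrt{\frac k{N\log N}}\tag{14}$$

to $\mathbf E\{\mathrm{NMI}_{sqrt}\}$.

If $\mu\ge\sqrt N$, then $G^2\le v\le2\ell_p\ell_q$ gives $\rho^2\le2\log N/\sqrt N$. If $\mu<\sqrt N$ and $a\ge b$, then $\ell_q\ge\frac14\log N$. Lemma 2(a) and $v\le1-p\le\min\{1,\ell_p\}$ then give

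$$\rho^2\le4\min\Big\{1,\ \frac1{\ell_p},\ \frac{1-p}{bp}\Big\}.\tag{15}$$

The symmetric bound holds for $b\ge a$. In particular, $\rho\le2$ for every cell.

(i) In the construction leading to (8), $H(\mathbf U)\to H(\mathbf p)$ and $NH(\mathbf V)\sim cn\log N$. This construction and its transpose give the lower bound.

For the upper bound, fix $\varepsilon>0$. By the bounds above, there is $\delta>0$ such that, for large $N$, every cell with $\rho>\varepsilon$ joins a cluster of proportion in $[\delta,1-\delta]$ to a cluster of size at most $\delta^{-2}$. By (14), the other cells contribute at most $\varepsilon\sqrt{RC/(N\log N)}$.

If both clusterings have a proportion in $[\delta,1-\delta]$, their entropies are bounded below, and (1) makes the whole baseline $O(1/N)$. Suppose that $\mathbf V$ has no such proportion; the other case is symmetric. Then all cells with $\rho>\varepsilon$ lie in the set $J$ of columns of size at most $\delta^{-2}$, and $|J|\le c$ for large $N$. With $\mathbf p$ the proportions of $\mathbf U$, Lemma 2(b) bounds the contribution of these columns to $N\mathbf E\{I\}$ by

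$$\sum_{j\in J}f_{\mathbf p}(b_j)\le\eta_R\sqrt{cH(\mathbf U)\sum_{j\in J}b_j}\le(1+o(1))\,\eta_R\sqrt{\frac{cN\,H(\mathbf U)H(\mathbf V)}{\log N}}.$$

Divide by $N\sqrt{H(\mathbf U)H(\mathbf V)}$, and let $\varepsilon\to0$.

(ii) For the lower bound, let $\mathbf U$ be balanced, and let $\mathbf V$ have $c$ clusters of size $\lfloor\lambda_2R\rfloor$. Lemma 2(d) gives $N\mathbf E\{I\}\ge(1-o(1))RC\,g(\lambda_2)$. Also $H(\mathbf U)\le\log R$ and $NH(\mathbf V)\sim\lambda_2RC\log(N/R)$, which gives the stated value.

For the upper bound, each clustering has at most $R/\log^2R$ clusters of proportion above $(\log^2R)/R$. At most $2RC/\log^2R$ cells meet such a cluster. By (14) with $\rho_0=2$, their contribution is negligible.

All other cells have $\ell_p,\ell_q\ge(1-o(1))\log R$. If $\mu\ge\log^2N$, then $G\le1$ gives $\rho^2=o(1/\log R)$. Otherwise $\ell_p+\ell_q\ge(1-o(1))\log N$. Since $R\le\sqrt N$ eventually, it follows that $\ell_p\ell_q\ge(1-o(1))\log R\,\log(N/R)$. Using $G^2\le\gamma_2^2\mu$, we have in both cases

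$$\rho^2\le(1+o(1))\frac{\gamma_2^2\log N}{\log R\,\log(N/R)}.$$

Now apply (14) with $k\le RC$. ■

**Proof (Theorem 4)** Put $\sigma=c/(N-1)\le1$. By Lemma 2(a) and Jensen's inequality, a row of size $a$ satisfies

$$\sum_jG\le a\log\Big(1+\frac1a\sum_jv\Big)=a\log\Big(1-\sigma+\sigma\frac Na\Big).$$

The function $s\mapsto\log(1-\sigma+\sigma e^s)$ is convex, vanishes at $s=0$, and equals $\log C$ at $s=\log N$. The row sum is therefore at most $\psi(a)\log C/\log N$. Hence $\mathbf E\{I\}\le H(\mathbf U)\log C/\log N$. Likewise $\mathbf E\{I\}\le H(\mathbf V)\log R/\log N$, and the upper bound follows.

For the lower bound, let $\mathbf U$ have $r$ singletons and one further cluster, and let $\mathbf V$ be balanced. Each singleton row contributes exactly $H(\mathbf V)$ to $N\mathbf E\{I\}$. Moreover,

$$NH(\mathbf U)\le r(1+\log N),\qquad H(\mathbf V)\ge\log\frac N{\lceil N/C\rceil}\ge\log C-\frac CN.$$

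Now use $\mathrm{NMI}_{min}\ge I/H(\mathbf U)$. The final assertion holds because $C/(N\log C)\to0$ uniformly for $2\le C\le N$. ■

**Proof (Corollary 1)** Let $H_-\le H_+$ be the two entropies of a pair attaining $B_{(t)}$.

Let $t>0$. The mean $M_t$ never exceeds the larger entropy, so $B_{(t)}\ge B_{max}$, which is the lower bound. With (1) and $M_t\ge2^{-1/t}H_+$, this also forces $NH_+=O(\sqrt N\log N)$. So in each clustering, every cluster other than the largest has size $O(\sqrt N\log N)$. On the corresponding $rc$ cells,

$$G\le\gamma_2\sqrt\mu\le\frac{2\gamma_2+o(1)}{\sqrt N\log N}\sqrt{\psi(a)\psi(b)}.$$

The Cauchy–Schwarz inequality and $\sqrt{H_-H_+}\le M_t$ give the stated bound for these cells. By (9), the others add $O(1/N)$.

Let $t<0$. The mean $M_t$ never exceeds $2^{-1/t}$ times the smaller entropy, so $B_{(t)}\ge2^{1/t}B_{min}$. For the maximizing pair,

$$\frac{H_-}{H_+}\le\frac{M_t}{H_+}\le\frac{B_{max}}{B_{(t)}}\to0.$$

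Hence $M_t\sim2^{-1/t}H_-$, and $B_{(t)}\le(1+o(1))2^{1/t}B_{min}$. Theorem 4 completes the proof. ■

**Proof (Corollary 2)** For cluster sizes with baseline $B'\le B_x$,

$$\mathrm{NMI}_x-\mathrm{AMI}_x=\frac{B'(1-\mathrm{NMI}_x)}{1-B'}\in\Big[0,\ \frac{B_x}{1-B_x}\Big].$$

This difference has expectation $B'$. For the maximizing sizes, it is therefore at least $B_x$ for some pair of clusterings. ■
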